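# Limits of Adaptivity in Stochastic Convex Optimization: When Polyak Stepsizes Are Optimal, and a Complete Class Theorem up to Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Polyak stepsize (SPS) needs no tuning under interpolation, but otherwise reaches only a neighborhood of the solution. Orvieto, Lacoste-Julien and Loizou removed the neighborhood at the cost of a slower rate and, for convex problems, a bounded iterates assumption. We determine which guarantees *any* algorithm can hold simultaneously. We consider unconstrained convex finite sums of arbitrary size and dimension, with known lower bounds on the components, and algorithms that inspect at most $K$ components. Regularity is described by an arbitrary integrable distribution of per-sample growth functions, which covers smooth, non-smooth and heavy-tailed losses.

First, under interpolation with exact lower bounds, plain SPS is minimax optimal for every such distribution, up to constants in the error and the initial distance. Second, on smooth problems, every algorithm with the interpolated guarantee of capped SPS has a worst-case error as large as the SPS neighborhood, up to a constant, for all large $K$. Our main result is a complete class theorem: every algorithm is dominated, on all our classes at once, by an explicit estimator indexed by one function of one variable. Domination holds at confidence $5/6$, up to absolute constants in the error and the class parameters, with no logarithmic loss. We do not claim that this estimator is computationally efficient.

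## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}$$
where each $f_i:\mathbb R^d\to\mathbb R$ is convex and has a known lower bound $\ell_i^*$. We assume that $f$ has a minimizer $x^*$ and write $f^*=f(x^*)$. After subtracting constants and translating, we have $f_i\ge0$, $\ell_i^*=0$ and starting point $x^0=0$. Then $f^*$ is the gap called $\hat\sigma_1^2$ in [1]. It vanishes exactly when the problem is interpolated and the lower bounds are exact.

Stochastic gradient descent (SGD) iterates $x^{k+1}=x^k-\gamma_kg_k$, where $g_k\in\partial f_{i_k}(x^k)$ and the indices $i_k$ are independent and uniform. We write $\bar x^K=\frac1K\sum_{k=0}^{K-1}x^k$. Minibatches are covered by treating each batch as a component.

The best stepsize depends on the regularity of the losses, on the distance to a solution and on $f^*$. Orvieto et al. [1] ask for a method that knows none of these, needs no bounded domain, converges to the exact solution, and performs like fine-tuned SGD. Their method and its successors give up part of this goal. We show that this is necessary, and we describe all the possible compromises.

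### 1.1 Background and Technical Preliminaries

**Regularity.** A *profile* is a convex non-decreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. Let $\Phi$ be the law of a random profile such that $m(r):=\mathbb E\varphi(r)$ is finite for all $r$.

**Definition 1.** A problem belongs to $\mathcal P(\Phi,D,\sigma^2)$ if $f^*\le\sigma^2$ and it has a minimizer $x^*$ with $\|x^*\|\le D$ and the following property. A uniform index $I\in[n]$ can be coupled with $\varphi\sim\Phi$ so that
$$f_i(x^*+h)-f_i(x^*)\le\varphi_i(\|h\|)\quad\text{for all }i,h,\qquad\text{where }\varphi_i:=\mathbb E[\varphi\mid I=i].\tag{2}$$
The size $n$ and the dimension $d$ are unrestricted.

Thus the growth of the components is no more dispersed than $\Phi$. Every problem (1) lies in some class, since we may take the profile of $f_i$ to be its maximal growth around $x^*$. A $G$-Lipschitz component admits the profile $Gr$. An $L_i$-smooth one admits $\|\nabla f_i(x^*)\|r+L_ir^2/2$.

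**Algorithms.** Fix $K\ge1$. An *algorithm* $A$ knows $n,d,K$, inspects at most $K$ components and returns $\hat x\in\mathbb R^d$. It may randomize and choose indices adaptively, and it sees each inspected function in full. Its risk is
$$\mathrm{Risk}_A(\Phi,D,\sigma^2)=\inf\big\{\varepsilon:\ \mathbb P(f(\hat x)-f^*>\varepsilon)\le\tfrac16\text{ on every problem in }\mathcal P(\Phi,D,\sigma^2)\big\}.$$
Our upper bounds use only independent uniform samples.

**Two rates.** For a random variable $X\ge0$, let
$$\tau(X)=\sup\{\mathbb E[\theta X]:\ 0\le\theta\le1,\ \mathbb E\theta\le1/K\}.$$
This is the part of $\mathbb EX$ carried by the top $1/K$ fraction of outcomes. Define
$$S(r)=\sup\{\mathbb E\varphi(u):\ 0\le u\le r,\ \mathbb Eu^2\le r^2/K\},\qquad T(r)=\tau(\varphi(r)),\qquad t=\tau(\varphi'(0)).$$
The supremum in $S$ is over random radii $u$ coupled with $\varphi$. We call $S$ the *statistical rate* and $T$ the *tail rate*.

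| Profile | $S(r)$ | $T(r)$ |
|---|---|---|
| $Gr$ | $Gr/\sqrt K$ | $Gr/K$ |
| $Hr^q$, $1\le q\le2$ | $Hr^q/K^{q/2}$ | $Hr^q/K$ |
| $Lr^2/2$, $L$ random | $\tau(L)r^2/2$ | $\tau(L)r^2/2$ |

*Table 1: The two rates in standard cases.*

### 1.2 Main Contributions

The results of [1] leave two questions open.

**Question (1):** Is the neighborhood a defect of SPS, or is it forced by the fast rate of SPS under interpolation?

**Question (2):** Which guarantees can one algorithm hold over all values of $(\Phi,D,\sigma^2)$?

Our answers are as follows.

- In §3 we identify $S$ as the minimax rate, up to constants in the error and in $D$. When $f^*=0$, plain SPS attains it for every $\Phi$ without any parameter.
- In §4 we answer Question (1) for smooth problems: the neighborhood is forced, for all algorithms. Moreover, no algorithm satisfies the DecSPS bound of [1] with the initial distance in place of the bound on the iterates.
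- In §5 we answer Question (2), at constant confidence and up to constants in the error and the class parameters. Every algorithm determines a function $\psi$ that bounds its risk from below on all classes. An estimator that uses only $\psi$, with full access to the sampled functions, matches all these bounds.

Our hard instances have $n=2K$ or $n=3K$. The lower bounds therefore concern guarantees that are uniform in $n$, such as those recalled in §2. They do not prevent convergence on a fixed sum as $K\to\infty$.

## 2 Background on Stochastic Polyak Stepsize

In our normalization, the capped stepsize of [1, 2] with $c=1$ is
$$\gamma_k=\min\Big\{\frac{f_{i_k}(x^k)}{\|g_k\|^2},\ \gamma_b\Big\}.\tag{SPS$^\ell_{\max}$}$$

**Theorem 1** (known [1, 2]). *If each $f_i$ is convex and $L$-smooth and $\|x^*\|\le D$, then SPS$^\ell_{\max}$ satisfies*
$$\mathbb E[f(\bar x^K)-f^*]\le\max\{2L,1/\gamma_b\}\frac{D^2}{K}+4\gamma_bLf^*.\tag{3}$$

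For $\gamma_b\ge1/(2L)$ this is Theorem 2 of [1]. For smaller $\gamma_b$ it is the usual bound for constant-step SGD (see §B).

The DecSPS stepsize of [1] removes the last term. With $\tilde L=\max\{L,1/(2\gamma_b)\}$ and a bound $D_{\max}$ on all the distances $\|x^k-x^*\|$, it gives
$$\mathbb E[f(\bar x^K)-f^*]\le\frac{2\tilde LD_{\max}^2+2f^*}{\sqrt K}.\tag{4}$$

**Related work on Polyak stepsize.** Asi and Duchi [3] analyze a truncated model that amounts to a decreasing cap. AdaSPS [4] has rate $\mathcal O(1/K)$ under interpolation and $\mathcal O(1/\sqrt K)$ otherwise, assuming bounded iterates. An idealized stepsize that knows each $f_i(x^*)$ is studied in [5, 6]. Orabona and D'Orazio [7] show that Polyak iterations can indeed fail to converge, while our lower bounds apply to all algorithms. We discuss the literature on parameter-free optimization in §A.

## 3 SPS is optimal under interpolation

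Consider the idealized stepsize of [5, 6]:
$$\gamma_k=\frac{(f_{i_k}(x^k)-f_{i_k}(x^*))_+}{\|g_k\|^2},\tag{SPS$^*$}$$
with $\gamma_k=0$ when the numerator vanishes. If $f^*=0$, then every $f_i(x^*)$ is zero and this is plain, uncapped SPS.

**Theorem 2.** *For every $\Phi$, $D>0$ and $\sigma^2\ge0$:*

*(a) On every problem in $\mathcal P(\Phi,D,\sigma^2)$, SPS$^*$ satisfies $\mathbb E[f(\bar x^K)-f^*]\le S(2D)$.*

*(b) Every algorithm, even one that knows $\Phi$ and $D$, has $\mathrm{Risk}_A(\Phi,D,0)\ge S(D/2)/6$.*

The proof is in §C. By Markov's inequality, plain SPS has risk at most $6S(2D)$ when $f^*=0$, so the two parts match.

**Remark 1 (Heavy-tailed smoothness).** For $L_i$-smooth components with $f^*=0$, the optimal rate is of order $\tau(L_I)D^2$. This can be far below $L_{\max}D^2/K$. For a smoothness law with $\mathbb P(L>s)=s^{-p}$ on $s\ge1$, where $p>1$, the rate is of order $D^2K^{1/p-1}$.

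## 4 The neighborhood cannot be removed

In [1], two one-dimensional quadratics with different curvatures show that SPS is biased. If one of the two is made rare, the same kind of example applies to every algorithm.

**Theorem 3.** *Let $\gamma>0$ and $\mu=16/(\gamma K)$. Suppose that, for every $R>0$, an algorithm has expected error at most $R^2/(\gamma K)$ when all $n=2K$ components equal $\frac\mu2(x-R)^2$. Then, for every $L\ge\mu$ and $\sigma^2>0$, there is a one-dimensional problem with $L$-smooth quadratic components, $\min f_i=0$, $x^*=x^0$ and $f^*=\sigma^2$, on which*
$$\mathbb E[f(\hat x)-f^*]\ge\frac{\gamma L\sigma^2}{512}.$$

We use a rare-event argument of the type found in [8, 9, 10].

**Lemma 1.** *Suppose that $n=2K$ and $\mathbb P(\hat x\in E)\ge1/2$ on some problem. Then there is an index $j$ such that $\mathbb P(\hat x\in E)\ge1/4$ after any replacement of $f_j$.*

*Proof.* Each run leaves at least $n/2$ indices uninspected. Hence the probabilities $\mathbb P(\hat x\in E,\ j\text{ uninspected})$ sum over $j$ to at least $n/4$, and one of them is at least $1/4$. Runs that do not inspect $j$ are unaffected by the replacement. ∎

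**Counterexample (proof of Theorem 3).** On the problem in the hypothesis, an output $\hat x<R/2$ has error greater than $\mu R^2/8=2R^2/(\gamma K)$. By Markov's inequality, $\mathbb P(\hat x\ge R/2)\ge1/2$.

Put $\alpha=(1-1/n)\mu$ and $\beta=L/n$. Replace the component given by Lemma 1 with $\frac L2(x+\alpha R/\beta)^2$. The new objective satisfies
$$f(x)=f^*+\frac{\alpha+\beta}2x^2,\qquad f^*=\frac{\alpha(\alpha+\beta)R^2}{2\beta}.$$
Take $R$ to be the value for which $f^*=\sigma^2$. With probability at least $1/4$, the error is at least
$$\frac{(\alpha+\beta)R^2}8=\frac{\beta}{4\alpha}\sigma^2\ge\frac{L\sigma^2}{8K\mu}=\frac{\gamma L\sigma^2}{128}.\qquad∎$$

For $K\ge32$, any algorithm that satisfies (3) on all smooth problems with $f^*=0$ meets the hypothesis with $\gamma=\gamma_b$. So the last term of (3) is necessary, up to a constant, whenever $\gamma_bLK\ge16$.

**Corollary 1.**

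*(a) Let $K\ge16c$. Suppose that an algorithm, which may know $L$, has expected error at most $cL\|x^*\|^2/K$ on all $L$-smooth problems with $f^*=0$. Then, for every $\sigma^2>0$, its expected error is at least $\sigma^2/(512c)$ on some $L$-smooth problem with $x^*=x^0$ and $f^*=\sigma^2$.*

*(b) Let $K\ge1024$ and $\gamma_b>0$. No algorithm satisfies (4) on all smooth problems with $\|x^0-x^*\|$ in place of $D_{\max}$.*

*Proof.* For (a), apply Theorem 3 with $\gamma=1/(cL)$, so that $\mu\le L$. For (b), take $\gamma=\gamma_b/\sqrt K$. Then $\mu\le1/(2\gamma_b)$, so the claimed bound gives the hypothesis of Theorem 3. For $L>1024/\gamma_b$, the resulting error exceeds the claimed $2\sigma^2/\sqrt K$. ∎

Part (a) says that, on an unbounded domain, an $\mathcal O(1/K)$ rate under interpolation rules out every vanishing bound that depends only on $K$, $L$, $D$ and $f^*$.

## 5 A complete class of adaptive algorithms

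In §4, the algorithm had to move far because the data promised a lower loss there, and an unseen component penalized the move. We now show that, up to constants, this is the only obstacle to adaptivity.

Let $\mathcal R=\{0\}\cup\{2^j:j\in\mathbb Z\}$. A *toll* is any function $\psi:\mathcal R\to[0,\infty]$ with $\psi(0)=0$. It represents the decrease in loss that an algorithm demands before moving a distance $R$. Its *reach* on a class is
$$R_\psi=\sup\big\{R\in\mathcal R:\ \psi(R)<\min\{\sigma^2,\ tR/8\}\big\}.\tag{5}$$
We set $\sup\emptyset=0$ and $T(\infty)=\infty$.

### 5.1 Every algorithm has a toll

**Theorem 4.** *For every $K$ and every algorithm $A$ there is a toll $\psi$ such that, for all $\Phi$, all positive $D\in\mathcal R$ and all $\sigma^2\ge0$,*
$$\mathrm{Risk}_A(\Phi,2D,\sigma^2)\ge\max\Big\{\tfrac16S(D),\ \ \tfrac12\min\{\psi(D),m(D)\},\ \ \tfrac18T(R_\psi/2)\Big\}.$$

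The first term is paid even with known parameters. The second is the cost of stopping too early, and the third is the cost of moving too far. The proof is in §D.

### 5.2 Every toll can be attained

Draw $F_k=f_{i_k}$ for $k=0,\dots,K-1$, and let $\hat F=\frac1K\sum_kF_k$. Define a pessimistic empirical loss, in which each sample is perturbed separately under a shared budget:
$$\hat F^\sharp(y;r)=\max\Big\{\frac1K\sum_kF_k(y+\delta_k):\ \sum_k\|\delta_k\|^2\le r^2\Big\}.$$
For $R\ge0$, put
$$W(R)=\min_{\|y\|\le R}\hat F(y),\qquad U(R)=\min_{\|y\|\le R}\hat F^\sharp(y;400R).$$

Let $x_R^k$ be the iterates of AdaGrad-Norm [11] on the same samples, started at $0$ and projected on the ball of radius $2R$:
$$x_R^{k+1}=\Pi_{2R}\Big(x_R^k-\frac{3R\,g_k}{(\sum_{j\le k}\|g_j\|^2)^{1/2}}\Big),\qquad g_k\in\partial F_k(x_R^k).$$
Subgradients are chosen by a fixed rule, and $0/0=0$. Let $\bar x_R$ be the average of $x_R^0,\dots,x_R^{K-1}$.

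> **The $\psi$-Level estimator.** Let $\kappa=40000$.
>
> 1. Compute the level $V=\inf_{R\in\mathcal R}\{U(R)+\kappa\psi(R)\}$.
> 2. Let $\hat R$ be the smallest $R\in\mathcal R$ with $W(R)\le V$.
> 3. Return $\bar x_{\hat R}$. If no radius qualifies, return $0$.

Since $W$ is continuous and non-increasing, a smallest qualifying radius exists whenever some radius qualifies. The level $V$ plays the role of Polyak's target value. The estimator does not use $\Phi$, $D$ or $\sigma^2$.

**Theorem 5.** *There is an absolute constant $C$ such that, for every $K$, every toll $\psi$, every $\Phi$, all positive $D\in\mathcal R$ and all $\sigma^2\ge0$,*
$$\mathrm{Risk}_{\psi\text{-Level}}(\Phi,D,\sigma^2)\le C\Big[S(400D)+\min\{\psi(D),m(D)\}+T(6R_\psi)\Big].$$

The proof is in §E. Together, the last two theorems give our main result. Write $\Phi^+$ for the law of the profile $r\mapsto\varphi(400r)$.

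**Theorem 6** (complete class). *There is an absolute constant $C'$ with the following property. For every $K$ and every algorithm $A$ there is a toll $\psi$ such that, simultaneously for all $\Phi$, $D>0$ and $\sigma^2\ge0$,*
$$\mathrm{Risk}_{\psi\text{-Level}}(\Phi,D,\sigma^2)\le C'\,\mathrm{Risk}_A(\Phi^+,4D,\sigma^2).$$

*Proof.* Take $\psi$ from Theorem 4 and $D_1\in\mathcal R\cap[D,2D)$. Passing from $\Phi$ to $\Phi^+$ replaces $S(r)$ and $T(r)$ by $S(400r)$ and $T(400r)$. It does not decrease $m$, $t$ or $R_\psi$. By Theorem 4 for $\Phi^+$, the bracket of Theorem 5 at $D_1$ is at most $(6+2+8)\,\mathrm{Risk}_A(\Phi^+,2D_1,\sigma^2)$. Finally, risks are non-decreasing in $D$. ∎

### 5.3 Consequences

**Corollary 2** (SPS$^*$ cannot be emulated). *Let $\Phi_G$ be the point mass at the profile $Gr$, and let $K>4c^2$. If $\mathrm{Risk}_A(\Phi_G,D,0)\le cGD/\sqrt K$ for all $G,D>0$, then $\mathrm{Risk}_A(\Phi_G,D,\sigma^2)=\infty$ for all $G,D,\sigma^2>0$.*

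The proof is in §D. In contrast, SPS$^*$ keeps its rate for every $\sigma^2$. The values $f_i(x^*)$ therefore carry information that the sampled functions do not.

**Remark 2 (Known distance).** If $D$ is known, a single pass suffices: $\mathbb E[f(\bar x_D)-f^*]\le S(6D)$ for every $\Phi$ and $\sigma^2$ (see §E.1). Adapting to the regularity alone is thus free.

**Remark 3 (What lower bounds are worth).** The gap $\sigma^2$ enters only through the reach (5). For example, let $\psi(R)=\varepsilon$ for all $R>0$. Then the risk is $\mathcal O(S(400D)+\varepsilon)$ whenever $\sigma^2\le\varepsilon$, for all $\Phi$ and all positive $D\in\mathcal R$.

**Remark 4 (The non-smooth setting).** A stepsize cap corresponds to the toll $\psi(R)=R^2/(\gamma_bK)$. For $G$-Lipschitz losses, Theorem 5 then gives a risk of order at most
$$\frac{GD}{\sqrt K}+\frac{D^2}{\gamma_bK}+\min\Big\{G\sqrt{\frac{\gamma_b\sigma^2}K},\ \frac{\gamma_bG^2}K\Big\}.$$
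This vanishes as $K\to\infty$, unlike the lower bound of Theorem 3. The difference lies in $t$. Here $t=G/K$, while a rare smooth component can make $t$ of order $\sqrt{L\sigma^2/K}$.

## 6 Conclusions and Future Work

We characterized, up to constants, the guarantees that one algorithm can hold across convex problems of unknown regularity, distance and interpolation gap. Polyak stepsizes are optimal in two important cases: under interpolation with exact lower bounds, for every regularity, and on smooth problems, given their interpolated rate.

The $\psi$-Level estimator uses infinitely many radii and maximizes a convex function. The main open direction is an efficient method with the same sample complexity. Other directions are small failure probabilities and strongly convex classes, neither of which is treated here.

## References

[1] A. Orvieto, S. Lacoste-Julien, N. Loizou. Dynamics of SGD with stochastic Polyak stepsizes: truly adaptive variants and convergence to exact solution. NeurIPS, 2022.

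[2] N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien. Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence. AISTATS, 2021.

[3] H. Asi, J. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. SIAM J. Optim., 2019.

[4] X. Jiang, S. Stich. Adaptive SGD with Polyak stepsize and line-search: robust convergence and variance reduction. NeurIPS, 2023.

[5] G. Garrigos, R. Gower, F. Schaipp. Function value learning: adaptive learning rates based on the Polyak stepsize and function splitting in ERM. Preprint, 2023.

[6] R. Gower, G. Garrigos, N. Loizou, D. Oikonomou, K. Mishchenko, F. Schaipp. Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. Preprint, 2025.

[7] F. Orabona, R. D'Orazio. New perspectives on the Polyak stepsize: surrogate functions and negative results. arXiv:2505.20219.

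[8] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. arXiv:2402.10898.

[9] A. Attia, T. Koren. How free is parameter-free stochastic optimization? ICML, 2024.

[10] A. Khaled, C. Jin. Tuning-free stochastic optimization. ICML, 2024.

[11] M. Streeter, H. B. McMahan. Less regret via online conditioning. Preprint, 2010.

[12] A. Cutkosky, Z. Mhammedi. Fully unconstrained online learning. NeurIPS, 2024.

[13] J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon, O. Hinder. The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336.

[14] I. Kreisler, Y. Carmon, O. Hinder. Clipping the price of adaptivity at the tail. arXiv:2606.22669.

[15] B. Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. SIAM J. Optim., 2019.

[16] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

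[17] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 1990.

[18] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

# Supplementary Material

§A compares our results with the closest work, and §B collects basic tools. §C proves Theorem 2, §D proves Theorem 4 and Corollary 2, and §E proves Theorem 5.

## A Comparison with closely related work

**Lower bounds.** Carmon and Hinder [8] show that, when both the Lipschitz constant and the distance are uncertain, the ratio to the tuned rate must grow polynomially with the uncertainty. Related impossibility results appear in [9, 10]. The device of a rare unseen component comes from these works. They bound a worst-case ratio over a range of parameters, whereas Theorem 6 describes the risk as a function of all the parameters, including the interpolation gap.

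**Trade-offs.** For online Lipschitz losses, Cutkosky and Mhammedi [12] obtain trade-offs indexed by a convex regularizer, together with lower bounds. Their quadratic case corresponds, up to logarithms, to Remark 4 without the term in $\sigma^2$. Our tolls need not be convex or monotone, and our profiles are arbitrary.

**Sample complexity.** Lawrence et al. [13] estimate a radius by norm-regularized empirical risk minimization and then optimize in that ball. They obtain the known-parameter rate when the Lipschitz constant is known within a factor $\mathcal O(\sqrt K)$. We borrow this two-stage structure. Kreisler et al. [14] avoid the price of adaptivity by returning a clipping parameter along with the weights. Such an output lies outside our model.

**Other tools.** Growth functions around a minimizer are used for subgradient methods in [15]. Lower bounds from unseen coordinates appear in [16]. Our choice of the smallest acceptable radius follows Lepski's principle [17]. The loss $\hat F^\sharp$ resembles the sharpness-aware objective of [18], with separate perturbations for the samples.

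## B Technical Preliminaries

The functional $\tau$ is monotone and positively homogeneous. Its supremum is attained by a weight of mean exactly $1/K$, placed on the largest values of $X$. Also $\tau(\mathbb E[X\mid I])\le\tau(X)$, because $\mathbb E[\theta\mid I]$ is an admissible weight whenever $\theta$ is. We have
$$\mathbb E[X\mathbf 1_{X>b}]\le\tau(X)\qquad\text{whenever }b\ge K\tau(X).\tag{6}$$
Indeed, if $p=\mathbb P(X>b)$ exceeded $1/K$, the weight $\mathbf 1_{X>b}/(Kp)$ would give $\tau(X)>b/K$. So $\mathbf 1_{X>b}$ is itself admissible.

The functions $S$ and $T$ are non-decreasing, and
$$tr\le T(r)\le S(r)\le m(r).\tag{7}$$
The first inequality is convexity. For the second, take $u=r$ with conditional probability $\theta$, and $u=0$ otherwise. The third holds because $u\le r$.

**Lemma 2.** *Let $\theta_k\in[0,1]$ and $r_k\in[0,r]$ depend arbitrarily on the sample, with $\sum_k\theta_kr_k^2\le r^2$. Then $\mathbb E\frac1K\sum_k\theta_k\varphi_{i_k}(r_k)\le S(r)$.*

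*Proof.* Choose $J$ uniformly in $\{0,\dots,K-1\}$. Let $u=r_J$ with probability $\theta_J$, and $u=0$ otherwise. Then $u\le r$ and $\mathbb Eu^2\le r^2/K$. Given all of this, draw $\varphi$ from its conditional law given $I=i_J$. Since $i_J$ is uniform, $\varphi\sim\Phi$. The left side equals $\mathbb E\varphi(u)\le S(r)$. ∎

Write $\mathbb E_k$ for expectation given $i_0,\dots,i_{k-1}$.

**Lemma 3.** *Let $X_k$ be a function of $i_0,\dots,i_k$ with $0\le X_k\le Y_{i_k}$, for fixed numbers $Y_1,\dots,Y_n$. Then*
$$\mathbb E\Big(\frac1K\sum_k(\mathbb E_kX_k-2X_k)\Big)_+\le3\tau(Y_I).$$

*Proof.* Let $b=K\tau(Y_I)$. If $b=0$, all variables vanish. Otherwise put $\tilde X_k=\min\{X_k,b\}$. Since $e^{-z}\le1-z/2$ on $[0,1]$,
$$\mathbb E_ke^{-\tilde X_k/b}\le e^{-\mathbb E_k\tilde X_k/(2b)}.$$
Hence $M=\frac1b\sum_k(\frac12\mathbb E_k\tilde X_k-\tilde X_k)$ satisfies $\mathbb EM_+\le\mathbb Ee^M\le1$. By (6), $\mathbb E_k(X_k-\tilde X_k)\le b/K$. Therefore $\sum_k(\mathbb E_kX_k-2X_k)\le2bM+b$, and the claim follows. ∎

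**Theorem 1 for $\gamma_b<1/(2L)$.** Here $\|g_k\|^2\le2Lf_{i_k}(x^k)$, so $\gamma_k=\gamma_b$. Expanding the square gives
$$\mathbb E_k\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2\gamma_b(1-L\gamma_b)(f(x^k)-f^*)+2L\gamma_b^2f^*.$$
Summing and using Jensen's inequality bounds the error by $D^2/(\gamma_bK)+2\gamma_bLf^*$.

## C Proof of Theorem 2

### C.1 Upper bound

Let $\Delta_k=(f_{i_k}(x^k)-f_{i_k}(x^*))_+$. If $\Delta_k=0$, set $\theta_k=s_k=0$. Otherwise $g_k\ne0$, and we set
$$s_k=\frac{\langle g_k,x^k-x^*\rangle}{\|g_k\|},\qquad\theta_k=\frac{\Delta_k}{s_k\|g_k\|}.$$
Convexity gives $0<\theta_k\le1$. The step has length $\theta_ks_k$, so
$$\|x^{k+1}-x^*\|^2=\|x^k-x^*\|^2-(2\theta_k-\theta_k^2)s_k^2\le\|x^k-x^*\|^2-\theta_ks_k^2.$$
It follows that $s_k\le D$ and $\sum_k\theta_ks_k^2\le D^2$.

When $\Delta_k>0$, apply (2) and convexity at the point $y=x^*+2s_kg_k/\|g_k\|$:
$$\varphi_{i_k}(2s_k)\ge f_{i_k}(y)-f_{i_k}(x^*)\ge\Delta_k+\langle g_k,y-x^k\rangle\ge s_k\|g_k\|.$$
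So $\Delta_k\le\theta_k\varphi_{i_k}(2s_k)$ in all cases. Jensen's inequality and Lemma 2 give
$$\mathbb E[f(\bar x^K)-f^*]\le\mathbb E\frac1K\sum_k\Delta_k\le S(2D).\qquad∎$$

### C.2 Lower bound

Let $r=D/2$, and fix a coupling $(\varphi,u)$ that is admissible for $S(r)$. Put $n=d=3K$. Sort the outcomes by decreasing $u$, breaking ties at random, and cut them into $n$ cells of equal probability. This gives a uniform index $I$ and numbers $r\ge u_1\ge\dots\ge u_{n+1}=0$ with $u_{j+1}\le u\le u_j$ on $\{I=j\}$. Hence
$$\sum_{j=1}^nu_j^2\le r^2+n\,\mathbb Eu^2\le D^2,\qquad w:=\frac1n\sum_{j=1}^n\varphi_j(u_j)\ge\mathbb E\varphi(u).$$

Draw independent uniform signs $\epsilon_j$. Present the functions $\varphi_j(|x_j-\epsilon_ju_j|)$ in uniformly random order. The problem lies in $\mathcal P(\Phi,D,0)$, with $x^*=(\epsilon_ju_j)_j$.

Each newly inspected function is uniform among those not yet seen. So the $j$-th function is inspected with probability at most $1/3$. If it is not inspected, flipping $\epsilon_j$ leaves the run unchanged. Thus $\mathbb P(\epsilon_j\hat x_j\le0)\ge1/3$.

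The error is at least
$$Y=\frac1n\sum_j\varphi_j(u_j)\mathbf 1_{\epsilon_j\hat x_j\le0}.$$
Since $0\le Y\le w$ and $\mathbb EY\ge w/3$, we have $\mathbb P(Y\ge w/6)\ge1/5$. This holds for some fixed signs and order, so the risk is at least $w/6$. Take the supremum over couplings. ∎

## D Proofs of Theorem 4 and Corollary 2

For $s,R>0$, let $h_{s,R}(x)=s(R-x)_+$ on $\mathbb R$. Say that $A$ *travels at* $(s,R)$ if $\mathbb P(\hat x\ge R/2)\ge1/2$ when all $n=2K$ components equal $h_{s,R}$. For positive $R\in\mathcal R$, define
$$\psi(R)=\inf\{sR:\ A\text{ travels at }(s,R)\},\qquad\inf\emptyset=\infty.$$
This toll depends only on $A$ and $K$. The first term of Theorem 4 is Theorem 2(b).

### D.1 Stopping too early

Let $0<sD<\min\{\psi(D),m(D)\}$, and let all components equal $h_{s,D}$. Take $x^*=2D$, and take $I$ independent of $\varphi$. The growth around $x^*$ is
$$s(r-D)_+\le m(r),$$
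because $m(r)\ge r\,m(D)/D$ for $r\ge D$. So the problem lies in $\mathcal P(\Phi,2D,0)$.

The algorithm does not travel at $(s,D)$. Its error therefore exceeds $sD/2$ with probability greater than $1/2$. Taking the supremum over $s$ gives the second term.

### D.2 Moving too far

Let $R$ belong to the set in (5). Then $A$ travels at some $(s,R)$ with $sR<\sigma^2$ and $s<t/8$. Let $j$ be the index given by Lemma 1 for the event $\hat x\ge R/2$.

Let $\theta_1,\theta_2$ be weights of mean $1/K$, functions of $\varphi$, that attain $T(R/2)$ and $t$ respectively. Given $\varphi$, set $I=j$ with probability $(\theta_1+\theta_2)/4$. Otherwise choose $I$ uniformly among the other indices. Since $n=2K$, the index $I$ is uniform. Moreover,
$$\frac{\varphi_j(r)}n\ge\frac{tr}4,\qquad\frac{\varphi_j(R/2)}n\ge\frac{T(R/2)}4,\qquad\varphi_i(r)\ge\frac{m(r)}2\ge sr\quad(i\ne j).$$
The last bound uses $\mathbb P(I\neq j\mid\varphi)\ge1/2$ and (7).

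Set $f_j(x)=\varphi_j(\max\{x,0\})$ and $f_i=h_{s,R}$ for $i\ne j$. For $x\le0$ we have $f(x)\ge f(0)$. For $x\ge0$,
$$f(x)-f(0)\ge\frac{\varphi_j(x)}n-sx\ge\frac{\varphi_j(x)}{2n}.$$
So $x^*=0$, $f^*\le sR<\sigma^2$, and (2) holds.

With probability at least $1/4$ we have $\hat x\ge R/2$, and then the error is at least $T(R/2)/8$. Now take the supremum over $R$. If $R_\psi=\infty$, then $t>0$ and the supremum is infinite by (7). This proves Theorem 4. ∎

### D.3 Proof of Corollary 2

The problem with all components equal to $h_{s,R}$ lies in $\mathcal P(\Phi_s,R,0)$. If $A$ did not travel at $(s,R)$, its risk there would be at least $sR/2>csR/\sqrt K$. So $A$ always travels, and $\psi\equiv0$.

For $\Phi_G$ we have $t=G/K>0$, so $R_\psi=\infty$ whenever $\sigma^2>0$. Theorem 4 gives infinite risk. ∎

## E Proof of Theorem 5

Fix a problem in $\mathcal P(\Phi,D,\sigma^2)$. If $R_\psi=\infty$ there is nothing to prove, so assume that $R_\psi$ is finite, and hence in $\mathcal R$.

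### E.1 The selected run reaches the level

Let $Q(R)=\frac1K\sum_kF_k(x_R^k)$ be the online loss at radius $R$.

**Lemma 4.** *If $R\le R'$ and $\|y\|\le R'$, then $Q(R)\le\max\{W(R),\hat F^\sharp(y;6R')\}$.*

*Proof.* For $R=0$ we have $Q(0)=W(0)$, so let $R>0$. Put $Z=\sum_kg_k$ and $\Gamma=(\sum_k\|g_k\|^2)^{1/2}$.

Projected online gradient descent with non-increasing steps $\eta_k$, on a set of diameter $4R$, has linear regret at most $(4R)^2/(2\eta_{K-1})+\frac12\sum_k\eta_k\|g_k\|^2$ [11]. For our steps this is at most $\frac83R\Gamma+3R\Gamma$. Taking the worst comparator in the ball of radius $2R$ gives
$$\sum_k\langle g_k,x_R^k\rangle+2R\|Z\|\le6R\Gamma.$$

Suppose that $\|Z\|\ge6\Gamma$. Then every $z$ with $\|z\|\le R$ satisfies $\sum_k\langle g_k,x_R^k-z\rangle\le6R\Gamma-R\|Z\|\le0$. Convexity gives $Q(R)\le W(R)$.

Otherwise $\Gamma>0$, and
$$\sum_k\langle g_k,x_R^k-y\rangle\le6R\Gamma+(R'-R)\|Z\|\le6R'\Gamma.$$
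With $\delta_k=6R'g_k/\Gamma$, this reads $\sum_k\langle g_k,x_R^k-y-\delta_k\rangle\le0$. Convexity gives $Q(R)\le\hat F^\sharp(y;6R')$. ∎

Taking $R=R'=D$ and $y=x^*$ gives $Q(D)\le\hat F^\sharp(x^*;6D)$. Together with (2), Lemma 2 and Jensen's inequality, this proves Remark 2.

Since $U\ge W$ and $W$ is non-increasing, every $R_0\in\mathcal R$ satisfies
$$W(R_0)>V\quad\Longrightarrow\quad V=\inf_{R\in\mathcal R,\ R>R_0}\{U(R)+\kappa\psi(R)\}.\tag{8}$$
Whenever $\hat R$ exists, it follows that
$$Q(\hat R)\le V.\tag{9}$$
If $\hat R=0$, this is $W(0)\le V$. Otherwise, Lemma 4 gives
$$Q(\hat R)\le\max\{V,U(R)\}\le U(R)+\kappa\psi(R)\qquad\text{for all }R\in\mathcal R\text{ with }R\ge\hat R.$$
Now apply (8) with $R_0=\hat R/2$.

### E.2 Noise at the minimizer

Since $0\in\partial f(x^*)$, we can choose $g_i^*\in\partial f_i(x^*)$ with $\sum_ig_i^*=0$. By (2) and dominated convergence, $\|g_i^*\|\le\varphi_i'(0)=\mathbb E[\varphi'(0)\mid I=i]$. Hence $\tau(\|g_I^*\|)\le t$.

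Let $\tilde g_i=g_i^*\mathbf 1_{\|g_i^*\|\le Kt}$, and define
$$v^2=K\,\mathbb E\|\tilde g_I\|^2,\qquad\nu=\frac vK+2t,\qquad Z^*=\sum_kg_{i_k}^*,\qquad\Gamma^*=\Big(\sum_k\|g^*_{i_k}\|^2\Big)^{1/2}.$$

Split each $g^*_{i_k}$ into its centered truncated part and its centered remainder. The truncated parts are orthogonal martingale increments with total second moment at most $v^2$. By (6), each centered remainder has expected norm at most $2t$. Since $x_R^k$ depends only on earlier samples and has norm at most $2R$,
$$\mathbb E\|Z^*\|\le K\nu,\qquad\mathbb EN_R\le2RK\nu,\qquad\text{where }N_R=\Big|\sum_k\langle g_{i_k}^*,x_R^k\rangle\Big|.\tag{10}$$

The sum $\sum_k\|\tilde g_{i_k}\|^2$ has mean $v^2$ and variance at most $(Ktv)^2$. By Chebyshev's inequality, $(\Gamma^*)^2\ge v^2-10Ktv$ with probability at least $0.99$. This implies $\Gamma^*\ge v-10Kt$, that is,
$$\nu\le\Gamma^*/K+12t.\tag{11}$$

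### E.3 Generalization at all radii at once

Define
$$B_i(x)=f_i(x)-f_i(x^*)-\langle g_i^*,x-x^*\rangle\ge0,\qquad\hat B(R)=\frac1K\sum_kB_{i_k}(x_R^k).$$
The average of $B_i(x)$ over $i$ is $f(x)-f^*$.

**Lemma 5.** *Fix $\rho\in\mathcal R$ with $\rho\ge D$, and fix $\varepsilon\ge0$. With probability at least $0.98$, every $R\in\mathcal R$ with $R\le\rho$ and $\hat B(R)\le\varepsilon$ satisfies*
$$f(\bar x_R)-f^*\le4\varepsilon+2400\,T(6\rho).$$

*Proof.* All radii below are in $\mathcal R\cap[0,\rho]$. Write $T_0=T(6\rho)$, and recall that $\tau(\varphi_I(6\rho))\le T_0$.

On the ball of radius $6\rho$ around $x^*$, we have $0\le B_i\le2\varphi_i(6\rho)$. By convexity, $B_i$ is Lipschitz with constant $2\varphi_i(6\rho)/(3\rho)$ on the concentric ball of radius $3\rho$. That ball contains all the iterates. Put
$$b_i(R)=\min_{\|y\|\le2R}B_i(y),\qquad\beta(R)=\frac1n\sum_ib_i(R),\qquad\hat\beta(R)=\frac1K\sum_kb_{i_k}(R).$$
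We treat separately the variation of $B_i$ within the ball and its minimum.

*Variation.* The variables $X_k^R=B_{i_k}(x_R^k)-b_{i_k}(R)$ lie in $[0,3(R/\rho)\varphi_{i_k}(6\rho)]$. Apply Lemma 3 and sum over $R$, using $\sum_RR=2\rho$:
$$\mathbb E\sum_R\Big(\frac1K\sum_k(\mathbb E_kX_k^R-2X_k^R)\Big)_+\le18T_0.$$
We have $\mathbb E_kX_k^R=f(x_R^k)-f^*-\beta(R)$ and $\frac1K\sum_kX_k^R\le\hat B(R)$. By Markov's and Jensen's inequalities, with probability at least $0.99$,
$$f(\bar x_R)-f^*\le\beta(R)+2\hat B(R)+1800T_0\qquad\text{for all }R.\tag{12}$$

*Minimum.* If no radius has $\beta(R)>2\varepsilon+600T_0$, then (12) finishes the proof. Otherwise let $R_c$ be the largest such radius, which is deterministic.

Lemma 3 gives $\mathbb E(\beta(R_c)-2\hat\beta(R_c))_+\le6T_0$. So $\hat\beta(R_c)>\varepsilon$ with probability at least $0.99$. On this event, every $R\le R_c$ satisfies
$$\hat B(R)\ge\hat\beta(R)\ge\hat\beta(R_c)>\varepsilon.$$
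Hence any radius with $\hat B(R)\le\varepsilon$ has $\beta(R)\le2\varepsilon+600T_0$. Substitute this into (12). ∎

### E.4 Conclusion

Let
$$\hat S=\max\Big\{\frac1K\sum_k\varphi_{i_k}(r_k):\ r_k\ge0,\ \sum_kr_k^2\le(400D)^2\Big\}.$$
Lemma 2 gives $\mathbb E\hat S\le S(400D)$. Put $\rho_1=D$ and $\rho_2=\max\{D,R_\psi\}$, and define the deterministic numbers
$$\varepsilon_0=100S(400D)+\kappa\min\{\psi(D),m(D)\},$$
$$\varepsilon_1=\varepsilon_0+6500\,S(400D),\qquad\varepsilon_2=\varepsilon_0+12000\,T(R_\psi).$$

By Markov's inequality, (10) and (11), each of the following seven events has probability at least $0.99$:

- $\hat F(x^*)\le100\sigma^2$;
- $\hat S\le100S(400D)$;
- $\frac1K\sum_k\varphi_{i_k}(D)\le100m(D)$;
- $\|Z^*\|\le100K\nu$;
- inequality (11);
- $\sum_{R\in\mathcal R,\,R\le\rho_j}N_R\le400\rho_jK\nu$, for $j=1$ and for $j=2$.

We also require the conclusions of Lemma 5 for $(\rho_1,\varepsilon_1)$ and $(\rho_2,\varepsilon_2)$. Everything holds together with probability at least $0.89>5/6$. We work on this event.

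**Step 1: the level is low.** By (2),
$$U(D)\le\hat F(x^*)+\hat S,\qquad U(0)=\hat F(0)\le\hat F(x^*)+100m(D).$$
Using the radii $D$ and $0$ in the definition of $V$ gives
$$V\le\hat F(x^*)+\varepsilon_0.\tag{13}$$

**Step 2: the radius is within reach.** Suppose that $R_0\in\mathcal R$ satisfies $R_0\ge D$ and $W(R_0)>V$. Then $\hat F(x^*)\ge W(R_0)>V$. By (8), there is $R\in\mathcal R$ with $R>R_0$ and
$$U(R)+\kappa\psi(R)<\hat F(x^*).\tag{14}$$
Since $U\ge0$ and $\hat F(x^*)\le100\sigma^2$, we get $\psi(R)<\sigma^2$.

Next take any $y$ with $\|y\|\le R$, and use the perturbations $\delta_k=400Rg_{i_k}^*/\Gamma^*$, or zero if $\Gamma^*=0$. Convexity at $x^*$ and (11) give
$$U(R)-\hat F(x^*)\ge\frac{-2R\|Z^*\|+400R\Gamma^*}K\ge R(200\nu-4800t).$$
With (14), this yields $\kappa\psi(R)+200\nu R<4800tR$. Hence $\psi(R)<tR/8$ and $\nu<24t$. In particular, $R_0<R\le R_\psi$.

For $R_0=\rho_2$ this is a contradiction. So $W(\rho_2)\le V$, which means that $\hat R$ exists and $\hat R\le\rho_2$. The choice $R_0=D$ shows that if $\hat R>D$, then $\rho_2=R_\psi$ and $\nu<24t$.

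**Step 3: the selected run generalizes.** If $\hat R\le\rho_j$, then (9) and (13) give
$$\hat B(\hat R)\le Q(\hat R)-\hat F(x^*)+\frac{N_{\hat R}+D\|Z^*\|}K\le\varepsilon_0+500\rho_j\nu.$$

Suppose that $\hat R\le D$. Choosing $r_k$ proportional to $\|g^*_{i_k}\|$ in the definition of $\hat S$ shows that $400D\Gamma^*/K\le\hat S$. By (11) and (7), $D\nu\le13S(400D)$. So $\hat B(\hat R)\le\varepsilon_1$, and Lemma 5 bounds the error by $4\varepsilon_1+2400T(6D)$. By (7), $T(6D)\le S(400D)$.

Suppose that $\hat R>D$. Then Step 2 and (7) give $500\rho_2\nu\le12000\,tR_\psi\le12000\,T(R_\psi)$. So $\hat B(\hat R)\le\varepsilon_2$, and Lemma 5 bounds the error by $4\varepsilon_2+2400T(6R_\psi)$.

In both cases, the error is at most an absolute constant times
$$S(400D)+\min\{\psi(D),m(D)\}+T(6R_\psi).\qquad∎$$
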